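# ON THE SHAPE OF LEVEL SETS AND THE SPEED OF MODIFIED GRADIENT TECHNIQUES

Claude

*Autonomous unpublished manuscript*

On an ellipsoidal cone, one of the modified gradient rules of Camerini, Fratta and Maffioli is a conjugate gradient method. We determine how much of this acceleration is possible when a piecewise linear concave function with condition number $\kappa$ is only within a fixed factor $D>1$ of an unknown ellipsoidal cone. Let the optimal value be known, $\kappa\ge 2D$ and $\varepsilon\le1/\kappa$. In the worst case over all dimensions, the best deterministic method needs $\Theta(\kappa^{\nu}\ln(1/\varepsilon))$ subgradients to reduce the distance to the optimum by a factor $\varepsilon$, where $\nu=\pi/(\pi-\arccos(1/D))$. A sum of $O(\ln\kappa\ln\ln\kappa)$ modified gradient directions attains this bound. The original rule, with a fixed parameter in $(\frac12,\frac32]$, can need order $\kappa^2$ steps for every $D>1$.

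## 1. Introduction

Let $c_k\in\mathbf R$ and $\mu_k\in\mathbf R^n$ $(k=1,\dots,K)$, and consider the problem

P. 1
$$\max_x\ w(x),\qquad w(x)=\min_k\{c_k+x\cdot\mu_k\}.$$

An *evaluation* at $x^m$ returns $w_m=w(x^m)$ and $\mu^m=\mu_k$, where $k$ is the first index attaining the minimum. We assume that there is a unique maximizer $\bar x$, put $\bar w=w(\bar x)$, and scale $w$ so that

$$\kappa^{-1}\|\bar x-x\|\le\bar w-w(x)\le\|\bar x-x\|\quad\text{for all }x. \tag{1}$$

Camerini, Fratta and Maffioli [3] proposed the iteration

$$x^{m+1}=x^m+\frac{\bar w-w_m}{\|s^m\|^2}\,s^m,\qquad s^m=\mu^m+\gamma_m\frac{\max\{0,-s^{m-1}\cdot\mu^m\}}{\|s^{m-1}\|^2}\,s^{m-1}, \tag{2}$$

with $x^0=0$ and $s^0=\mu^0$. They proved that for $0\le\gamma_m\le2$ the vector $s^m$ points towards $\bar x$ at least as well as $\mu^m$ does, and they recommended $\gamma_m=1.5$. Brännlund [2] gave an optimality property of this modification. The choice $\gamma_m=0$ is the relaxation method, which reduces the distance to $\bar x$ by a factor $\varepsilon$ in $O(\kappa^2\ln(1/\varepsilon))$ steps [6, 15].

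In one limiting case the modification changes this order. If $w(x)=-\|A(\bar x-x)\|$, then (2) with $\gamma_m=1$ is Craig's conjugate gradient method [4], and $\kappa^2$ becomes $\kappa$ (see Section 3, and [7] for a related identification). Such a function has ellipsoidal level sets, whereas those of P. 1 are polytopes. We therefore ask what remains of the gain when the polytopes are only roughly ellipsoidal. Precisely, suppose that for some positive definite matrix $H$

$$\|\bar x-x\|_H\le\bar w-w(x)\le D\,\|\bar x-x\|_H\quad\text{for all }x, \tag{3}$$

where $\|e\|_H^2=e\cdot He$. The matrix $H$ is not known to the method. Condition (1) always gives (3) with $D=\kappa$. The least admissible $D$, however, is invariant under linear changes of variables and may be far smaller than $\kappa$.

Put

$$\theta=\arccos\frac1D,\qquad \nu=\frac{\pi}{\pi-\theta}\in[1,2).$$

We shall prove that, for fixed $D>1$, the best dimension-free exponent of $\kappa$ for deterministic methods is $\nu$. It is attained by superposing several directions of the kind used by Crowder [5]:

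$$x^{m+1}=x^m+\sum_{i=0}^J t_i s_i^m,\qquad s_i^m=(w^*-w_m)\,\mu^m+\beta_i s_i^{m-1},\qquad s_i^{-1}=0. \tag{4}$$

Here $w^*\ge\bar w$ is an estimate of the optimum, and the constants $t_i,\beta_i$ depend only on $\kappa$ and $D$.

To our knowledge, no dimension-free exponent below 2 was known under (1) and (3) for any fixed $D>1$. Accelerated methods for smooth functions do not apply, since the subgradients jump. The guarantee in [9] for inexact gradients requires a relative error that tends to zero as the condition number grows.

Several of our tools are borrowed. Sums of momentum vectors appear in [12]. The closest algorithmic work is that of Yarotsky [16], who obtains intermediate exponents for stochastic gradient descent on quadratics from fractional powers and their rational approximations. Our approximation of a fractional power is of Oustaloup's type [14], and the analysis by a weighted quadratic inequality follows the approach of [11]. The lower bound combines the resisting oracle of [13] with the conditional bases of Babenko [1], the angle estimate of Helson and Szegő [8], and the classical renorming that makes a basis monotone.

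Section 2 gives the upper and lower bounds. Section 3 compares (4) with (2).

## 2. Properties of superposed gradient directions

The constants in (4) are chosen as follows. Let

$$\omega=\frac\pi2-\theta,\qquad \Lambda=8D^2\kappa,\qquad \eta=\frac{\omega}{2\ln\Lambda},\qquad p=\frac2\pi(\omega-2\eta),$$

$$b=\frac\omega4,\qquad a=b\,\Lambda^{-2/(1+p)},\qquad \delta=\frac{ab}3,\qquad \rho=\frac{1-\delta}{1+\delta},$$

$$J=\Big\lceil \ln(b/a)\,\max\{1,\pi^{-2}\ln(3/\eta)\}\Big\rceil,\qquad T=\frac{\ln(b/a)}J .$$

For $i=1,\dots,J$ put

$$a_i=a\exp((i-1)T),\quad b_i=a_i\exp(pT),\quad \beta_i=\rho\,\frac{1-a_i}{1+a_i},\quad \alpha_i=\rho\,\frac{1-b_i}{1+b_i}.$$

Finally let $\beta_0=0$, and define the $t_i$ by the partial fraction expansion

$$\sum_{i=0}^J\frac{t_i}{1-\beta_iz}=\frac{(1+\rho)b}{8D^2}\prod_{i=1}^J\frac{(1+b_i)(1-\alpha_iz)}{(1+a_i)(1-\beta_iz)}. \tag{5}$$

All $t_i$ are positive, because $0<\alpha_J<\beta_J<\dots<\alpha_1<\beta_1<\rho$. For fixed $D$ and large $\kappa$ we have $J=O(\ln\kappa\ln\ln\kappa)$.

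**Lemma 1.** *Assume (1), (3) and $w^*\ge\bar w$. The eigenvalues of $H$ lie in $[(D\kappa)^{-2},1]$, and the vectors $e^m=\bar x-x^m$ and $g^m=(w^*-w_m)\mu^m$ satisfy*

$$\|e^m\|_H^2+D^{-2}\|g^m\|_{H^{-1}}^2-2\,g^m\cdot e^m\le(w^*-\bar w)^2. \tag{6}$$

**Lemma 2.** *Let $G(z)$ be the function (5) multiplied by $z/(1-z)$, and let $(D\kappa)^{-2}\le h\le1$. Then*

$$-2\operatorname{Re}G(z)\le\Big(h|G(z)|^2+\frac1{D^2h}\Big)\cos\eta\quad\text{for }|z|=1/\rho, \tag{7}$$

*and $1+hG$ has no zero in $|z|\le1/\rho$.*

**Theorem 1.** *Assume (1), (3) and $w^*\ge\bar w$, and let $C=8D^2\ln\Lambda$. From any starting point, the iterates of (4) satisfy*

$$\min_{m\le M}(\bar w-w_m)\le C^2\delta^{-1/2}\rho^M(\bar w-w_0)+C(w^*-\bar w)\quad\text{for all }M, \tag{8}$$

*where*

$$\rho\le\exp(-2\delta),\qquad 1/\delta\le131\,D^2(8D^2\kappa)^\nu. \tag{9}$$

*If $w^*=\bar w$, then (8) holds with $\bar w-w_M$ on the left. In that case, for fixed $D$ and $\varepsilon\le\frac12$, the inequality $\|\bar x-x^M\|\le\varepsilon\|\bar x-x^0\|$ holds after $O(\kappa^\nu\ln(\kappa/\varepsilon))$ steps.*

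**Corollary.** *Assume (1) and (3), with $D$ fixed and $\kappa\ge2$ both known, and with $\bar w$ unknown. From a point $x$ and a known bound $W\ge\bar w-w(x)$, a point $x'$ with $\bar w-w(x')\le W/2$ can be found in $O(\kappa^\nu\ln^2\kappa)$ evaluations.*

**Theorem 2.** *Let $1<D<\kappa$, $M\ge1$, $n\ge4M$ and $R=(\kappa/D)^\nu$. Consider any deterministic method which starts at $x^0=0$ and computes each $x^m$ from the evaluations at $x^0,\dots,x^{m-1}$. There is an instance of P. 1 in $\mathbf R^n$ satisfying (1) and (3), with $\bar w=0$, on which*

$$\|\bar x-x^M\|\ge\frac1{\sqrt2}\Big(\frac{R-1}{R+1}\Big)^{2M}\|\bar x-x^0\|>0 .$$

*Hence a reduction of the distance by a factor $\varepsilon$ cannot be guaranteed in all dimensions with fewer than $\frac14(R-1)\ln\frac1{\sqrt2\,\varepsilon}$ evaluations.*

**Proofs.** All proofs are collected in the Appendix.

Theorems 1 and 2 match up to a factor depending only on $D$ when $\bar w$ is known, $\kappa\ge2D$ and $\varepsilon\le1/\kappa$. In particular, storing all past subgradients, as cutting plane methods do, cannot improve the order achieved by (4) when the dimension is unrestricted.

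The origin of the exponent can be described informally. Behind Lemma 1 is the fact that, in the hidden metric $H$, the subgradient makes an angle of at most $\theta$ with the direction to the optimum. Over a wide range, $G(z)$ imitates the power $(1-z)^{-(1+p)}$, which delays each oscillating component of the subgradients by the phase $(1+p)\pi/2$. Lemma 2 uses the fact that this delay and $\theta$ add up to less than $\pi$. The limiting value of $p$ gives $2/(1+p)=\nu$.

Theorem 1 uses $w$ only through (1), (3) and concavity, so it also holds for concave functions that are not piecewise linear. In contrast with [3], we do not claim that the distance to $\bar x$ decreases at every step.

## 3. Comparison of the policies

Consider first $w(x)=-\|A(\bar x-x)\|$, for which $D=1$. With $r^m=A(\bar x-x^m)$, Craig's method generates the mutually orthogonal directions

$$d^m=A^{\mathsf T}r^m+\frac{\|r^m\|^2}{\|r^{m-1}\|^2}\,d^{m-1},\qquad d^0=A^{\mathsf T}r^0,$$

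and takes the steps $\|r^m\|^2d^m/\|d^m\|^2$. The vector $s^m=d^m/\|r^m\|$ equals $\mu^m$ plus a positive multiple of $s^{m-1}$, and it is orthogonal to $s^{m-1}$. This is exactly (2) with $\gamma_m=1$.

Any fixed distortion can destroy this acceleration.

**Theorem 3.** (a) *Fix $D>1$ and $\frac12<\gamma\le\frac32$. There is $c>0$ such that, for every sufficiently large $\kappa$, some instance of P. 1 satisfies (1) and (3), and on it (2) with $\gamma_m=\gamma$ gives*

$$\bar w-w_m\ge c\,(\bar w-w_0)\quad\text{for all }m\le c\kappa^2 .$$

(b) *For $D=\sqrt3$ and every $\kappa\ge3$, some instance in $\mathbf R^3$ satisfies (1) and (3), and on it (2) gives, for every choice of the $\gamma_m$,*

$$\bar w-w_m\ge\tfrac23\,(1-3\kappa^{-2})^m(\bar w-w_0)\quad\text{for all }m.$$

Part (a) includes the three constant values $1$, $\sqrt2$ and $1.5$ discussed in [3]. Part (b) also includes the relaxation method and the variable policy (15) of [3]. Table 1 lists the exponents that (4) achieves in place of 2.

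Table 1

| $D$ | 1 | 1.01 | 1.25 | $\sqrt2$ | $\sqrt3$ | 2 | 10 |
|---|---|---|---|---|---|---|---|
| $\nu$ | 1 | 1.047 | 1.258 | 4/3 | 1.437 | 3/2 | 1.880 |

For $D\le2$ the constants in Theorems 1 and 2 are uniform in $D$, and $\nu-1$ is of order $\sqrt{D-1}$. In this range the conjugate gradient order $\kappa$ is therefore attainable exactly when $D-1=O(1/\ln^2\kappa)$.

As an example with small $D$ and arbitrary $\kappa$, take

$$w(x)=-\sum_{i=1}^N|y_i-v_i\cdot x|,$$

where the $v_i$ are independent centred Gaussian vectors with nonsingular covariance $\Sigma$. Suppose that $y_i=v_i\cdot\bar x$ outside a fixed set $I$ of $\phi N$ indices, $\phi<\frac12$, and that the remaining $y_i$ are arbitrary. With $e=\bar x-x$, the difference $w(\bar x)-w(x)$ lies between the two numbers

$$\sum_{i\notin I}|v_i\cdot e|\ \pm\ \sum_{i\in I}|v_i\cdot e| .$$

By symmetrization and contraction [10], the largest deviation of either sum from its mean on $\|e\|_\Sigma=1$ has expectation at most $4\sqrt{Nn}$. Thus, as $N/n\to\infty$, condition (3) holds with probability tending to one, with $H$ proportional to $\Sigma$ and $D=(1-2\phi)^{-1}+o(1)$. If a quarter of the data are corrupted, the exponent in Theorem 1 tends to $3/2$, whatever $\Sigma$ may be.

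## 4. Conclusions

The distortion $D$ of the level sets determines the best dimension-free exponent of the condition number for deterministic methods. This exponent moves continuously from that of conjugate gradients to that of relaxation. Rule (2) misses it in the cases of Theorem 3, while a short sum of modified gradient directions attains it.

Our results are worst-case bounds. The constants have not been optimized, and no numerical experiments are reported. We leave open whether a bounded number of directions can suffice, and whether Theorem 2 extends to randomized methods.

## Appendix

**Proof of Lemma 1.** By (1) and (3), $\|e\|_H\le\|e\|\le D\kappa\|e\|_H$ for all $e$, which locates the eigenvalues.

Put $f=\bar w-w_m$ and $\Delta=w^*-\bar w$. Concavity gives $\mu^m\cdot e^m\ge f$. It also gives, for any $v$ and $\lambda>0$,

$$\lambda\,\mu^m\cdot v\le w_m-w(x^m-\lambda v)\le D\|e^m+\lambda v\|_H .$$

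Dividing by $\lambda$ and letting $\lambda\to\infty$, we get $\|\mu^m\|_{H^{-1}}\le D$. The left side of (6) is therefore at most $f^2+(f+\Delta)^2-2f(f+\Delta)=\Delta^2$. ∎

**Proof of Lemma 2.** Since $\ln\Lambda>2$, we have

$$\eta<\omega/4\le\pi/8,\qquad 0<p<1,\qquad b\le\pi p/4,\qquad T\le1,\qquad \exp(-\pi^2/T)\le\eta/3 .$$

The substitution $u=(1-\rho z)/(1+\rho z)$ maps $|z|<1/\rho$ onto $\operatorname{Re}u>0$ and gives

$$G=\frac{b}{8D^2}\,\frac{1-u}{u-\delta}\,B(u),\qquad B(u)=\prod_{j=1}^J\frac{u+b_j}{u+a_j}.$$

By conjugate symmetry it suffices to prove (7) for $u=\mathrm iy$, $0\le y\le\infty$. Put $a_{J+1}=b$, so that $b_j\le a_{j+1}$ for all $j$.

*Case $y\ge b$.* By telescoping, $|B|^2\le(y^2+b^2)/(y^2+a^2)\le2$. Also $|1-u|/|u-\delta|\le\sqrt2/b$. Hence $|G|\le1/(4D^2)$, and $2|G|\le1/(2D^2h)$. As $\cos\eta>\frac12$, (7) follows.

*Case $y\le a$.* Here $B(0)=(b/a)^p$, and telescoping gives

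$$\frac{|B|^2}{B(0)^2}=\prod_j\frac{1+y^2/b_j^2}{1+y^2/a_j^2}\ge\frac1{1+y^2/a^2}\ge\frac12 .$$

Since $|u-\delta|\le\sqrt2\,a$, we obtain $|G|\ge(b/a)^{1+p}/(16D^2)=4D^2\kappa^2$. Thus $h|G|\ge4$ and $2|G|\le h|G|^2/2$, which gives (7).

*Case $a\le y\le b$.* For all $y>0$ we have $G=|G|\exp(-\mathrm i\varphi(y))$, where

$$\varphi(y)=\frac\pi2+\arctan y+\arctan\frac\delta y+\sum_{j=1}^J\Big(\arctan\frac y{a_j}-\arctan\frac y{b_j}\Big). \tag{10}$$

Let $\chi$ be the $T$-periodic indicator function of $\ln a+[0,pT]+T\mathbf Z$, and let $k(v)=1/(2\cosh(v-\ln y))$. The sum in (10) equals $\int_{\ln a}^{\ln b}\chi k$.

On $v\ge\ln b$ the function $k$ decreases, and $\chi$ occupies the first fraction $p$ of each period. Using $\arctan s\ge\pi s/4$ for $0\le s\le1$, we find

$$\int_{\ln b}^\infty\chi k\ge p\int_{\ln b}^\infty k=p\arctan\frac yb\ge y\ge\arctan y .$$

On $v\le\ln a$ the function $k$ increases. Comparing each interval on which $\chi=1$ with the whole period preceding it, we find

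$$\int_{-\infty}^{\ln a}\chi k\ge p\int_{-\infty}^{\ln a-T}k=p\arctan\frac{a\exp(-T)}y\ge\frac{ab}{3y}\ge\arctan\frac\delta y .$$

Consequently $\pi/2\le\varphi(y)\le\pi/2+\int_{\mathbf R}\chi k$.

The mean of $\chi$ is $p$, and its $j$th Fourier coefficient has modulus at most $1/(\pi|j|)$. The Fourier transform of $k$ at $2\pi j/T$ has modulus $(\pi/2)/\cosh(\pi^2j/T)$. Therefore

$$\int_{\mathbf R}\chi k\le\frac{p\pi}2+2\sum_{j\ge1}\exp(-\pi^2j/T)\le\frac{p\pi}2+\eta=\omega-\eta .$$

We conclude that

$$\pi/2\le\varphi(y)\le\pi-\theta-\eta\quad\text{for }a\le y\le b. \tag{11}$$

Hence $-\operatorname{Re}G\le|G|\cos(\theta+\eta)\le|G|D^{-1}\cos\eta$. Since $2|G|/D\le h|G|^2+1/(D^2h)$, this proves (7).

*Zeros.* The three cases show that $1+hG\ne0$ on the boundary. We follow its argument continuously, starting from the value $-\pi$ at $y=0$, where $hG\le-4$.

On $[0,a]$ the argument differs from $-\varphi(y)$ by less than $\pi/2$, because $h|G|\ge4$. On $[a,b]$ we have $\operatorname{Im}(1+hG)<0$ by (11). The argument therefore lies in $(-\pi,0)$ at $y=a$, and it stays there up to $y=b$. On $[b,\infty]$ we have $\operatorname{Re}(1+hG)>0$, and $G$ is real at infinity, so the argument ends at $0$.

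By symmetry the total increase from $y=-\infty$ to $y=\infty$ is $2\pi$. The positively oriented boundary of the half-plane runs the other way, so the number of zeros minus the number of poles is $-1$. The only pole in the half-plane is the simple one at $u=\delta$. Hence there are no zeros. ∎

**Proof of Theorem 1.** Fix $M$. For $m>M$, continue the recursion (4) with $g^m=He^m$ in place of $(w^*-w_m)\mu^m$. This does not change $e^0,\dots,e^M$, and it makes the left side of (6) nonpositive for $m>M$.

Work in an orthonormal eigenbasis of $H$. For one coordinate, with eigenvalue $h$ and initial error $e_0$, let $\hat e(z)$ and $\hat g(z)$ be the generating functions of the two sequences. Then (4) gives

$$\hat e+G\hat g=\frac{e_0}{1-z}.$$

Moreover $\hat g=h\hat e+P$ for a polynomial $P$, so

$$\hat e=\frac{e_0/(1-z)-GP}{1+hG}.$$

By Lemma 2 this rational function has no pole in $|z|\le1/\rho$, a pole of the numerator at $z=1$ being cancelled by that of the denominator. Parseval's identity therefore applies to $\hat e$ and $\hat g$ on $|z|=1/\rho$.

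On this circle put

$$X=\sqrt h\,\hat e,\qquad Y=\frac{\hat g}{D\sqrt h},\qquad Z=\frac{\sqrt h\,e_0}{1-z},\qquad X'=X-Z=-DhGY,$$

and let $Q(X,Y)=|X|^2+|Y|^2-2D\operatorname{Re}(X\bar Y)$. With $\lambda=1-\cos\eta$, inequality (7) gives $Q(X',Y)\ge\lambda(|X'|^2+|Y|^2)$. Hence

$$\begin{aligned}Q(X,Y)&\ge\lambda|X'|^2+\lambda|Y|^2-2|X'||Z|-2D|Y||Z|+|Z|^2\\&\ge\frac\lambda2|X'|^2+|Z|^2-\frac{2+D^2}\lambda|Z|^2\\&\ge\frac\lambda4|X|^2-\frac{3D^2}\lambda|Z|^2 .\end{aligned}$$

Average over the circle and sum over the coordinates. The left side becomes the sum over $m$ of $\rho^{-2m}$ times the left side of (6). It is thus at most $\Delta^2S$, where $\Delta=w^*-\bar w$ and $S=\sum_{m\le M}\rho^{-2m}$. The mean of $|1-z|^{-2}$ is $\rho^2/(1-\rho^2)\le1/(4\delta)$. Therefore

$$\frac\lambda4\sum_{m\le M}\rho^{-2m}\|e^m\|_H^2\le\frac{3D^2}{4\lambda\delta}\|e^0\|_H^2+\Delta^2S .$$

Now $\lambda\ge\eta^2/3$. Also $4D/\eta\le C$, because $\omega=\arcsin(1/D)\ge1/D$. Using (3), we obtain

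$$\sum_{m\le M}\rho^{-2m}(\bar w-w_m)^2\le C^4\delta^{-1}(\bar w-w_0)^2+C^2\Delta^2S .$$

Division by $S\ge\rho^{-2M}$ gives (8). If $\Delta=0$, we may instead keep only the term $m=M$.

The first inequality in (9) is elementary. For the second, note that

$$\frac2{1+p}-\nu=\frac{2\pi\eta}{(\frac\pi2+\omega)(\frac\pi2+\omega-2\eta)}\le\frac{2\eta}\omega=\frac1{\ln\Lambda},$$

so $1/\delta=48\,\omega^{-2}\Lambda^{2/(1+p)}\le48\exp(1)D^2\Lambda^\nu$. The last assertion follows from (1), which converts the bound on $\bar w-w_M$ into a bound on the distance at the cost of a factor $\kappa$. ∎

**Proof of the Corollary.** Let $N=\lceil4C\rceil$, and let $M$ be the least integer with $C^2\delta^{-1/2}\rho^M\le\frac14$. For each $j=1,\dots,N$, run $M$ steps of (4) from $x$ with $w^*=w(x)+jW/N$. One of these targets satisfies $0\le w^*-\bar w\le W/(4C)$. By (8), the best point evaluated has the required accuracy. Finally $N=O(\ln\kappa)$ and $M=O(\kappa^\nu\ln\kappa)$. ∎

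**Proof of Theorem 2.** Put

$$q=\frac{R-1}{R+1},\qquad \sigma=\frac{2\theta}\pi,\qquad \theta'=\sigma\arcsin q<\theta,$$

so that $2-\sigma=2/\nu$. Identify $\mathbf R^n$ with the real polynomials of degree less than $n$. Let $E_j$ be the subspace of degree less than $j$, and let $P_k$ delete the terms of degree $k$ and higher. For any polynomial $d$, define

$$N(d)^2=\operatorname*{mean}_{|z|=1}\ |d(z)|^2\,|\Phi(z)|,\qquad \Phi(z)=(1-qz)^{-\sigma}.$$

*Truncation.* On the unit circle $|\arg\Phi|\le\theta'$, whence $\big||\Phi|-\Phi\cos\theta'\big|\le|\Phi|\sin\theta'$. Write $d'=P_kd$ and $d''=d-d'$. The function $\overline{d'}d''\Phi$ contains only positive powers of $z$, so its mean is zero. Therefore

$$\big|\operatorname{mean}\overline{d'}d''|\Phi|\big|=\big|\operatorname{mean}\overline{d'}d''(|\Phi|-\Phi\cos\theta')\big|\le N(d')N(d'')\sin\theta' .$$

Expanding $N(d'+d'')^2$ and minimizing over $N(d'')$, we get

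$$N(P_kd)\cos\theta'\le N(d). \tag{12}$$

*The instance.* Since $D\cos\theta'>1$, there is a polyhedral norm $N_0$ on $\mathbf R^n$ with $N\le N_0\le(D\cos\theta')N$. Define

$$\bar x=\sum_{j<n}q^jz^j,\qquad w(x)=-\max_{1\le k\le n}N_0\big(P_k[(1-qz)(\bar x-x)]\big).$$

This has the form P. 1, with $\bar w=0$. We list its affine pieces in order of increasing $k$.

Let $e=\bar x-x$ and $\|e\|_H=N(P_n[(1-qz)e])$. The term $k=n$ gives the left inequality of (3), and (12) gives the right one. By (12) we also have

$$-w(x)\le D\,N((1-qz)e)\le D(1+q)^{1/\nu}\|e\| .$$

The function $\tilde e=P_n[(1-qz)e]/(1-qz)$ has the same first $n$ Taylor coefficients as $e$. Hence

$$\|e\|_H^2=\operatorname{mean}|\tilde e|^2|1-qz|^{2/\nu}\ge(1-q)^{2/\nu}\|e\|^2 .$$

Since $D((1+q)/(1-q))^{1/\nu}=\kappa$, a constant multiple of $w$ satisfies (1), and it satisfies (3) with a multiple of $H$.

*Evaluations.* For $k\le n$ we have $P_k[(1-qz)(\bar x-x)]=P_k[1-(1-qz)x]$, which depends only on the first $k$ coordinates of $x$. If $x\in E_j$ with $j<n$, this polynomial is the same for all $k\ge j+1$. The first active piece then has $k\le j+1$, so the returned subgradient lies in $E_{j+1}$.

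*Rotation.* We present the method with $w(U^{\mathsf T}x)$, choosing the columns $U_1,\dots,U_n$ of the orthogonal matrix $U$ as it runs. Suppose that $U_1,\dots,U_{2m}$ have been chosen and that $x^m$ lies in their span, which is true for $m=0$. Then $U^{\mathsf T}x^m\in E_{2m}$ does not depend on the later columns.

Choose any unit vector $U_{2m+1}$ orthogonal to the earlier columns. The evaluation at $x^m$ is now determined, and hence so is $x^{m+1}$. Choose the next orthonormal column $U_{2m+2}$ so that $x^{m+1}$ lies in the span of $U_1,\dots,U_{2m+2}$.

After $M$ steps, complete $U$ arbitrarily. The optimum of the rotated instance is $U\bar x$, and $U^{\mathsf T}x^M\in E_{2M}$. Since $2(n-2M)\ge n$,

$$\frac{\|U\bar x-x^M\|^2}{\|U\bar x\|^2}\ge q^{4M}\,\frac{1-q^{2(n-2M)}}{1-q^{2n}}\ge\frac{q^{4M}}{1+q^n}\ge\frac{q^{4M}}2 .$$

The last assertion follows from $\ln(1/q)\le2/(R-1)$. ∎

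**Proof of Theorem 3.** The iterates of (2) do not change when $w$ is multiplied by a positive constant, so we may postpone the scaling in (1).

(a) We first construct a trajectory, and then an instance that produces it. Constants may depend on $\gamma$ and $D$.

Let $\xi=1-1/\gamma\in(-1,\frac13]$, and put $\zeta_{2j}=(-\xi)^j$ and $\zeta_{2j+1}=\xi(-\xi)^j$. Since $\sum_k\zeta_kz^k=(1+\xi z)/(1+\xi z^2)$,

$$\psi(\tau):=1+2\sum_{k\ge1}\zeta_k\cos k\tau=(1+\xi)\,\frac{(1+\xi)\cos^2\frac\tau2+(1-3\xi)\sin^2\frac\tau2}{|1+\xi\exp(2\mathrm i\tau)|^2}.$$

At the nodes $\tau_l=(l-\frac12)\pi/n$, $l=1,\dots,n$, the values of $\psi$ are at least a positive constant times $n^{-2}$. The partial sum $\psi_n$ over $k<n$ differs from $\psi$ by an exponentially small amount. For large $n$ the numbers $\psi_n(\tau_l)$ are therefore positive and uniformly bounded. Define

$$A=\operatorname{diag}\big(2\sin\tfrac{\tau_l}2\big),\qquad r^m_l=\sqrt{2\psi_n(\tau_l)/n}\,\cos\big((m+\tfrac12)\tau_l\big),$$

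and let $e^m=A^{-1}r^m$ and $d^m=e^m-e^{m+1}$. Then $d^{-1}=0$ and $d^m=d^{m-1}+Ar^m$. Also $\|e^m\|^2=O(n)$ uniformly in $m$, because $\sin(\tau_l/2)\ge(l-\frac12)/n$.

Discrete orthogonality of the cosines gives $r^i\cdot r^j=\zeta_{|i-j|}+\zeta_{i+j+1}$ for $i,j\ge0$ with $i+j+1<n$. From now on let $m\ge0$ and $2m+2<n$. Put $F_m=1-(-\xi)^{m+1}$ and $F_{-1}=0$. Then $\|r^m\|^2=F_m$ and $r^m\cdot r^{m+1}=\xi F_{m-1}$. It follows that

$$Ar^m\cdot d^{m-1}=-F_{m-1}/\gamma,\qquad Ar^m\cdot d^m=F_m-\xi F_{m-1}. \tag{13}$$

Adding these gives $\|d^m\|^2-\|d^{m-1}\|^2=F_m-F_{m-1}$, so $\|d^m\|^2=F_m$.

As $F_m\ge1-|\xi|$, there is a constant $c_1\in(0,1]$ with $c_1\|e^m\|^2/n<(D-1)F_m$. Put

$$\|e\|_H^2=D^{-2}\big(\|Ae\|^2+c_1\|e\|^2/n\big),$$

and take a polyhedral norm $N_0$ with $\|e\|_H\le N_0(e)\le\sqrt D\,\|e\|_H$. With $\bar x=e^0$, define

$$w(\bar x-e)=-\max\Big\{N_0(e),\ \max_{j\ge0,\ 2j+2<n}\ r^j\cdot Ae/\sqrt{F_j}\Big\}.$$

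Then (3) holds. After scaling, (1) holds for every $\kappa\ge c_2\sqrt n$, where $c_2=D\sqrt{5/c_1}$.

At $x^m=\bar x-e^m$ we have $N_0(e^m)<\sqrt{F_m}$. By the Cauchy–Schwarz inequality and its equality case,

$$\bar w-w_m=\sqrt{F_m},\qquad \mu^m=Ar^m/\sqrt{F_m}.$$

The unit vectors $s^m=d^m/\sqrt{F_m}$ satisfy $s^0=\mu^0$ and $s^m=\mu^m+\sqrt{F_{m-1}/F_m}\,s^{m-1}$. By (13), the last coefficient equals $-\gamma\,s^{m-1}\cdot\mu^m$. Finally $x^{m+1}-x^m=d^m=(\bar w-w_m)s^m$.

Thus the $x^m$ are the iterates of (2), and $F_m/F_0\ge(1-|\xi|)/2$ as long as $2m+2<n$. Taking $n=\lfloor\kappa^2/c_2^2\rfloor$ proves (a).

(b) Let $\sigma^2=2/(\kappa^2-1)$, $\bar x=(3,1,2/\sigma)$ and

$$w(\bar x-e)=-|e_1|-|e_2|-\sigma|e_3| .$$

Then (3) holds with $H=\operatorname{diag}(1,1,\sigma^2)$ and $D=\sqrt3$. Condition (1) holds after division by $\sqrt{2+\sigma^2}$.

Write $S=|e_1|+|e_2|$ and $h=\sigma e_3$, and suppose that

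$$\big||e_1|-|e_2|\big|=h,\qquad 0<h<S\le2h, \tag{14}$$

as is the case at $x^0=0$. A step along $\mu^m$ moves each of $e_1,e_2$ in the direction of zero by $t=(S+h)/(2+\sigma^2)$. It replaces $h$ by

$$h'=h-\sigma^2t=2t-S\ge(1-3\kappa^{-2})h\ge h/2 .$$

Since $(S-h)/2<t<(S+h)/2$, exactly one of $e_1,e_2$ changes sign and neither vanishes. Their new moduli have sum $h$ and difference $h'$, so (14) persists.

Consecutive subgradients therefore have inner product $\sigma^2>0$. By induction, (2) never modifies the gradient, whatever the $\gamma_m$. The bound follows because $\bar w-w=S+h\ge2h$ throughout, while initially $\bar w-w=3h$. ∎

## References

[1] K.I. Babenko, "On conjugate functions", *Doklady Akademii Nauk SSSR* 62 (1948) 157–160.

[2] U. Brännlund, "A generalized subgradient method with relaxation step", *Mathematical Programming* 71 (1995) 207–219.

[3] P.M. Camerini, L. Fratta and F. Maffioli, "On improving relaxation methods by modified gradient techniques", *Mathematical Programming Study* 3 (1975) 26–34.

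[4] E.J. Craig, "The N-step iteration procedures", *Journal of Mathematics and Physics* 34 (1955) 64–73.

[5] H. Crowder, "Computational improvements for subgradient optimization", IBM Research Rept. RC 4907 (1974).

[6] J.-L. Goffin, "On convergence rates of subgradient optimization methods", *Mathematical Programming* 13 (1977) 329–347.

[7] B. Goujaud, A. Taylor and A. Dieuleveut, "Quadratic minimization: from conjugate gradient to an adaptive Heavy-ball method with Polyak step-sizes", arXiv:2210.06367 (2022).

[8] H. Helson and G. Szegő, "A problem in prediction theory", *Annali di Matematica Pura ed Applicata* 51 (1960) 107–138.

[9] N. Kornilov et al., "Intermediate gradient methods with relative inexactness", arXiv:2310.00506 (2023).

[10] M. Ledoux and M. Talagrand, *Probability in Banach spaces* (Springer, Berlin, 1991) chs. 4 and 6.

[11] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints", *SIAM Journal on Optimization* 26 (2016) 57–95.

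[12] J. Lucas, S. Sun, R. Zemel and R. Grosse, "Aggregated momentum: stability through passive damping", in: *International Conference on Learning Representations* (2019).

[13] A.S. Nemirovsky and D.B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, New York, 1983).

[14] A. Oustaloup, F. Levron, B. Mathieu and F.M. Nanot, "Frequency-band complex noninteger differentiator: characterization and synthesis", *IEEE Transactions on Circuits and Systems I* 47 (2000) 25–39.

[15] B.T. Polyak, "Minimization of unsmooth functionals", *USSR Computational Mathematics and Mathematical Physics* 9 (3) (1969) 14–29.

[16] D. Yarotsky, "Corner gradient descent", arXiv:2504.12519 (2025).
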